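\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{sgd}{The SGD guarantee}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}

\title{Two Layers Capture the Conjugate Kernel Class\\ of Every Skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the conjugate kernel class of every computation skeleton is approximately contained in that of a polynomial-size skeleton with two hidden layers. The approximation is uniform over the Boolean cube. At accuracy $\epsilon$, norms grow by a factor $\epsilon^{-O(1)}$, regardless of the depth, the size, the activations and the dimension $n$. We also determine when one hidden layer is enough. If the initial biases have small variance $\beta$, the worst-case factor for one layer is $\epsilon^{-\Theta(1/\sqrt{\beta+\log(1/\epsilon)/n})}$, up to a factor of $n$. This is polynomial for constant $\beta>0$, and exponential in $\sqrt n$ for $\beta=0$.

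It follows that SGD on a network of constant depth learns, in polynomial time and under every distribution, the conjugate kernel class of any given skeleton. We also prove that bias-free ReLU skeletons are superpolynomially stronger than all skeletons with constant bias variance.
\end{abstract}

\section{Introduction}

A computation skeleton~\cite{DFS} is a directed acyclic graph that describes a network architecture and determines a kernel. Daniely~\cite{D} proved that SGD on a wide realization of a skeleton competes with every function of bounded norm in this kernel's space. His theorem holds under every input distribution, and its running time is polynomial for many skeletons of logarithmic depth. Yet the examples that he derives from it, low-degree polynomials and continuous functions, are available already at depth two. This suggests a question.
\begin{quote}
\emph{Is there a function that the theorem guarantees to be efficiently learnable with some deep skeleton, but with no shallow skeleton?}
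\end{quote}

For fully connected ReLU networks, depth does not change the kernel space in an essential way~\cite{BB}. In that case the kernel is a function of a single inner product. The kernel of a general skeleton is a monotone arithmetic circuit in $n$ inner products, whose degree may be exponential in the depth. One might therefore expect an infinite hierarchy.

We show that, up to polynomial factors, there are exactly two levels, and that the gap between them is governed by the bias parameter $\beta$ of the initialization.
\begin{itemize}
\item Two hidden layers simulate every skeleton at polynomial cost. The polynomial is universal, even if the skeleton has exponential size and depth.
\item One sparsely connected ReLU layer simulates every skeleton with $\beta>0$. The cost is a polynomial of degree $O(1/\sqrt\beta)$, and this order is optimal.
\item For $\beta=0$, the optimal cost of one layer is $\exp(\Theta(\sqrt{n\log(1/\epsilon)}))$. It is superpolynomial even when the simulated skeleton uses only ReLUs.
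\end{itemize}
In terms of the functions that can be approximated to inverse-polynomial accuracy with polynomial norm, this gives
\[
\text{one layer}\;=\;\begin{matrix}\text{any skeleton,}\\ \text{constant }\beta>0\end{matrix}
\;\subsetneq\;\begin{matrix}\text{ReLU skeletons,}\\ \beta=0\end{matrix}
\;\subseteq\;\text{any skeleton}\;=\;\text{two layers}.
\]

\subsection{Related work}

\paragraph{Depth in the kernel regime.}
The closest result is that of Bietti and Bach~\cite{BB}. They show that the kernels of deep and shallow fully connected ReLU networks have the same eigenvalue decay on the sphere, up to parity constraints. Chen and Xu~\cite{CX} identify the corresponding tangent kernel space with that of the Laplace kernel. These results concern a fixed depth and dimension. Yang and Salman~\cite{YS} study fully connected kernels on the cube. For hierarchical architectures, Bietti~\cite{B}, Xiao~\cite{X} and Cagnetta et al.~\cite{CFW} show that depth improves rates over particular shallow architectures. We compare with all shallow connectivity patterns, and show that for skeletons the gain beyond two layers is at most polynomial. We know of no earlier simulation theorem for general skeletons.

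\paragraph{Depth outside the kernel regime.}
For networks with freely chosen weights, two hidden ReLU layers suffice for exact representation~\cite{BHRSY}, but additional layers can save exponentially in size~\cite{ES,Sa}. Ren et al.~\cite{RWL} give an algorithmic separation between constant and logarithmic depth. These results do not concern kernel norms.

\paragraph{Biases.}
Basri et al.~\cite{BJKK} observe that a fully connected ReLU layer without biases misses the odd frequencies above one. We find that once the architecture may be chosen, the comparison goes the other way.

\paragraph{Techniques.}
The expansion of a skeleton's kernel as a branching process appears in~\cite{DFGS}, and sparsifying a kernel by sampling goes back to~\cite{RR}. The combination of duality with analytic continuation is borrowed from population recovery~\cite{MS,DOS,PSW}. Our lower bounds use symmetrization and polynomial approximation, as in~\cite{NS,BCWZ}. The main new ingredient is a complex deformation of a skeleton that stays bounded through any number of layers.

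\subsection{Discussion and future directions}

Our results say that the polynomial-time content of the guarantee in~\cite{D} is exhausted at constant depth. An argument that places the target in a conjugate kernel class cannot establish a superpolynomial benefit of many layers. Depth may still give polynomial savings, and it may be a convenient way to describe a good connectivity pattern.

The shallow skeleton depends on the given skeleton, the bias and the accuracy, but not on the target or the distribution. We prove that it exists and do not study the time needed to find it. We have not optimized the universal exponents. Skeletons have no weight sharing, and our theorems do not cover it. We also leave open whether the lower bound in Theorem~\ref{thm:relu} is close to tight for ReLU skeletons.

\section{Preliminaries}

\paragraph{Notation.}
The symbols $O,\Omega,\lesssim,\gtrsim$ hide universal constants, and logarithms are natural. A \emph{pgf} (probability generating function) is a power series in finitely many variables whose coefficients are non-negative and sum to $1$. It converges uniformly, with modulus at most $1$, when all its arguments lie in the closed unit disc. A \emph{mixture} is an average with respect to a probability measure. Compositions and mixtures of pgfs are pgfs.

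\paragraph{Input space.}
Unless stated otherwise, $\cx=\{\pm1\}^n$. For $\x,\x'\in\cx$ we write $\rho_a=x_ax'_a$ for $1\le a\le n$, and $\rho_0=1$. Section~\ref{sec:ext} treats products of spheres.

\paragraph{Kernel classes.}
A kernel $\kappa$ has a Hilbert space $\ch_\kappa$ with norm $\|\cdot\|_\kappa$. It is \emph{normalized} if $\kappa(\x,\x)=1$ for all $\x$. We write $\kappa\succeq\kappa'$ if $\kappa-\kappa'$ is a kernel. This order is preserved by sums and products of kernels, and it implies $\|h\|_\kappa\le\|h\|_{\kappa'}$.

\begin{definition}
The kernel $\kappa'$ \emph{simulates $\kappa$ with accuracy $\epsilon$ at cost $B$} if for every $h\in\ch_\kappa$ there is $h'\in\ch_{\kappa'}$ with
\[
\|h-h'\|_\infty\le\epsilon\|h\|_\kappa\qquad\text{and}\qquad\|h'\|_{\kappa'}\le B\|h\|_\kappa .
\]
\end{definition}

\paragraph{Computation skeletons~\cite{DFS,D}.}
A skeleton $\cs$ is a finite directed acyclic graph with $n$ inputs, some of which may be unused, and one non-input output node. Each non-input node $v$ has an activation $\sigma_v$ of unit norm under the standard Gaussian measure. Its conjugate is $\hat\sigma_v(z)=\E\sigma_v(X)\sigma_v(Y)$, where $X,Y$ are standard Gaussians of correlation $z$. By the Hermite expansion, $\hat\sigma_v$ is a pgf. Given a bias $\beta\in[0,1]$, the kernel of input $a$ is $\rho_a$, and the kernel of any other node is
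\begin{equation}\label{eq:rec}
\kappa_v=\hat\sigma_v\Big(\avg_{u\in\mathrm{in}(v)}\big(\beta+(1-\beta)\kappa_u\big)\Big).
\end{equation}
The kernel of the output node is denoted $\kappa^\beta_\cs$, and its norm $\|\cdot\|_{\cs,\beta}$.

Besides the identity we use three activations.
\begin{itemize}
\item The normalized cosine has conjugate $\cosh(z)/\cosh(1)$.
\item The activation $\sigma_\omega(x)=\cos\omega x+\sin\omega x$ has conjugate $e^{-\omega^2(1-z)}$.
\item The normalized ReLU has conjugate $\phi(z)=\big(\sqrt{1-z^2}+(\pi-\arccos z)z\big)/\pi$~\cite{CS}. This function is $1$-Lipschitz and increases from $\phi(-1)=0$ to $\phi(1)=1$, and $\phi''(z)=1/(\pi\sqrt{1-z^2})$. Its Taylor coefficients satisfy $b_0=1/\pi$, $b_1=1/2$, and $b_k\gtrsim k^{-5/2}$ for even $k\ge2$.
\end{itemize}

A skeleton has \emph{$L$ hidden layers} if the nodes between the inputs and the output form $L$ layers, with edges only between consecutive layers. Its depth is then $L+1$. Our lower bounds hold against the following class.

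\begin{definition}
A \emph{one-layer kernel} is a mixture of kernels $\big(\sum_{a=0}^nw_a\rho_a\big)^k$, where $w$ is a probability vector and $k\ge0$ is an integer.
\end{definition}

If each path of $\cs$ contains at most one non-identity activation, then $\kappa^\beta_\cs$ is a one-layer kernel, for any size, activations and bias.

\paragraph{Neural network learning.}
By \emph{SGD on $\cs$} we mean Algorithm~1 of~\cite{D}. Each non-input node is replaced by $r$ neurons, the weights are given the $\beta$-biased Xavier initialization, and a linear prediction layer is initialized to zero. All weights are then trained for $T$ steps, giving iterates $\mathbf w^t$. We fix a convex $1$-Lipschitz loss and write $\cl_\cd$ for its expectation under a distribution $\cd$. An activation is \emph{$C$-bounded} if it and its first two derivatives are bounded by $C$. We use the following special case of~\cite[Theorems 1 and 2]{D}, and only in Corollary~\ref{cor:sgd}.

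\begin{sgd}
Let $\cs$ have depth at most $3$ and $q$ nodes, with activations that are all ReLU or all $C$-bounded. One can choose $r$, $T$ and the inverse learning rate polynomial in $n,q,C,M,1/\epsilon$ and $\log(1/\delta)$ so that the following holds for every $\cd$. With probability at least $1-\delta$ over the initialization, some $t\le T$ satisfies
$\E\cl_\cd(\mathbf w^t)\le\min_{\|h\|_{\cs,\beta}\le M}\cl_\cd(h)+\epsilon$,
the expectation being over the examples.
\end{sgd}

\section{Main results}

Throughout, $0<\epsilon\le1/2$ and
\[
\gamma=\min\Big\{1,\ \beta+\frac{\log(1/\epsilon)}{n}\Big\}.
\]
In the first two theorems, $\cs$ is an arbitrary skeleton and $\beta\in[0,1]$ is arbitrary.

\begin{theorem}\label{thm:two}
There is a skeleton $\cs'$ with two hidden layers such that
\begin{itemize}
\item $\kappa^0_{\cs'}$ simulates $\kappa^\beta_\cs$ with accuracy $\epsilon$ at cost $\epsilon^{-O(1)}$;
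\item $\cs'$ has at most $n^2+n\epsilon^{-O(1)}$ nodes;
\item the hidden activations are the cosine and $\sigma_\omega$ with $\omega^2\lesssim n^2\log(2n)$.
\end{itemize}
The output activation can be taken to be either the identity or $\sigma_1$.
\end{theorem}

\begin{theorem}\label{thm:one}
There is a skeleton $\cs'$ with one hidden layer of ReLU nodes such that
\begin{itemize}
\item $\kappa^{1/2}_{\cs'}$ simulates $\kappa^\beta_\cs$ with accuracy $\epsilon$ at cost $n\epsilon^{-O(1/\sqrt\gamma)}$;
\item $\cs'$ has at most $n\epsilon^{-O(1/\sqrt\gamma)}$ nodes.
\end{itemize}
The output activation can be taken to be either the identity or the ReLU.
\end{theorem}

The exponent in Theorem~\ref{thm:one} is optimal. This remains true if the one-layer kernel is chosen for a single target and the error is measured on average.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds whenever $\beta\le c$ and $1/c\le\log(1/\epsilon)\le cn$. There are a skeleton $\cs$ of depth $2$ with $O(n)$ nodes and $O(n)$-bounded activations, a function $h$ with $\|h\|_{\cs,\beta}=1$, and a distribution $\cd$ on $\cx$, such that for every one-layer kernel $\kappa'$ and every $h'\in\ch_{\kappa'}$,
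\[
\E_\cd|h-h'|\le\epsilon\quad\Longrightarrow\quad\|h'\|_{\kappa'}\ge\epsilon^{-c/\sqrt\gamma}.
\]
\end{theorem}

The skeleton in Theorem~\ref{thm:lower} uses an even activation. Without biases, the ReLU also gives a separation.

\begin{theorem}\label{thm:relu}
For all large $n$ there are a ReLU skeleton $\cs$ of depth $2$ with $O(n)$ nodes, a function $h:\cx\to[0,1]$ with $\|h\|_{\cs,0}\le\sqrt n$, and a distribution $\cd$ on $\cx$, such that for every one-layer kernel $\kappa'$ and every $h'\in\ch_{\kappa'}$,
\[
\E_\cd|h-h'|\le1/n\quad\Longrightarrow\quad\|h'\|_{\kappa'}\ge n^{\Omega(\log n/\log\log n)}.
\]
\end{theorem}

\subsection{Implications}

Combining the simulations with the SGD guarantee makes every conjugate kernel class learnable at constant depth.

\begin{corollary}\label{cor:sgd}
For every $\cs$, $\beta$, $\epsilon$ and $M\ge1$ there is a skeleton $\cs'$ of depth $3$ with the following property. For every $\cd$, with probability at least $1-\delta$, SGD on $\cs'$ with bias $0$ has an iterate satisfying
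\[
\E\cl_\cd(\mathbf w^t)\le\min_{\|h\|_{\cs,\beta}\le M}\cl_\cd(h)+\epsilon .
\]
The network size and the number of steps are bounded by a universal polynomial in $n$, $M$, $1/\epsilon$ and $\log(1/\delta)$. If $\beta>0$, the same holds for a ReLU skeleton of depth $2$ with bias $1/2$, with a polynomial of degree $O(1/\sqrt\beta)$.
\end{corollary}

Next, random biases strictly shrink the collection of functions that skeletons can capture.

\begin{corollary}\label{cor:bias}
Fix $\beta>0$. Every $\kappa_\cs^\beta$ is simulated with accuracy $\epsilon$ at cost $n\epsilon^{-O(1/\sqrt\beta)}$ by a bias-free ReLU skeleton of depth $3$. In contrast, let $h$ and $\cd$ be as in Theorem~\ref{thm:relu}, with $n$ large in terms of $\beta$. For every skeleton $\cs$, if $\E_\cd|h-h'|\le1/(2n)$ then $\|h'\|_{\cs,\beta}\ge n^{\Omega(\sqrt\beta\log n/\log\log n)}$.
\end{corollary}

The proof of Theorem~\ref{thm:two} also gives a limitation common to all skeletons.

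\begin{corollary}\label{cor:degree}
For every $\cs$ and $\beta$, each $h$ with $\|h\|_{\cs,\beta}\le1$ is uniformly within $\epsilon$ of a polynomial of degree $O(\sqrt{n\log(1/\epsilon)})$.
\end{corollary}

In particular, a Boolean function that some skeleton separates with margin $1$ and norm $M$ has threshold degree $O(\sqrt{n\log(2M)})$.

\subsection{Extensions}\label{sec:ext}

The bounds on the cost extend to the general input space of~\cite{D}, with no dependence on $n$ or $d$. Here the simulating kernel is a mixture, and we do not bound the size of a finite skeleton.

\begin{theorem}\label{thm:sphere}
Let $\cx=(\mathbb S^{d-1})^n$ and $\rho_a=\inner{\x^a,\x'^a}$. The following hold with accuracy $\epsilon$.
\begin{enumerate}
\item Every $\kappa^\beta_\cs$ is simulated at cost $\epsilon^{-O(1)}$ by a mixture of two-layer kernels $\exp(-\sum_j\lambda_j(1-k_j))$. Here $\lambda_j\ge0$, and $k_j$ ranges over the kernels $\rho_a$ and $(\frac{\rho_a+\rho_b}2)^2$ with $1\le a,b\le n$.
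\item If $\beta>0$, every $\kappa^\beta_\cs$ is simulated at cost $\epsilon^{-O(1/\sqrt\beta)}$ by a mixture of Gaussian kernels $\exp(-\sum_a\lambda_a(1-\rho_a))$. Such a mixture is a one-layer kernel.
\item If $\beta>0$, every pgf in the variables $\beta+(1-\beta)\rho_a$ is simulated at cost $\epsilon^{-O(1/\beta)}$ by a mixture of Gaussian kernels.
\end{enumerate}
\end{theorem}

The last item covers the normalized neural tangent kernel~\cite{JGH} of a skeleton, whenever it is defined. Indeed, if $m_v$ denotes the argument of $\hat\sigma_v$ in~\eqref{eq:rec}, the tangent kernel is zero at the inputs and satisfies $\Theta_v=\hat\sigma_v'(m_v)(m_v+(1-\beta)\avg_u\Theta_u)$. It is therefore a power series with non-negative coefficients in these variables.

\section{Proofs}

\paragraph{Notation.}
A \emph{test} is a finitely supported $\mu:\cx\to\mathbb R$ with $\|\mu\|_1\le1$. We write
\[
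\inner{\mu,h}=\sum_\x\mu(\x)h(\x),\qquad K[\mu]=\sum_{\x,\x'}\mu(\x)\mu(\x')K(\x,\x').
\]
For a kernel $\kappa$, the reproducing property gives $\sup_{\|h\|_\kappa\le1}\inner{\mu,h}=\sqrt{\kappa[\mu]}$. If $\kappa$ is normalized then $\kappa[\mu]\le1$.

For $z\in[-1,1]^n$ we put $z_0=1$ and, for $0\le a,b\le n$,
\[
z^\beta_a=\beta+(1-\beta)z_a,\qquad\xi_{ab}(z)=\frac{1+z_az_b}2,\qquad y_a(z)=\frac{1+z_a}2 .
\]
When the argument is omitted it is $\rho$. For a graph $G$ on $\{0,\dots,n\}$ and a set $A\subseteq[n]$, the \emph{graph kernel} and the \emph{subcube kernel} are
\[
\Pi_G=\prod_{ab\in G}\xi_{ab},\qquad\Pi_A=\prod_{a\in A}y_a .
\]
On the cube, $\Pi_G$ indicates that $\rho$ is constant on each component of $G$, and $\Pi_A$ indicates that $\x$ and $\x'$ agree on $A$. Since $\xi_{ab}$ and $y_a$ are then $\{0,1\}$-valued, a pgf in $\xi$ is a mixture of graph kernels, and a pgf in $y$ is a mixture of subcube kernels. Replacing $G$ by a spanning forest, which has at most $n$ edges, does not change $\Pi_G$.

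The \emph{branching functions} form the smallest class of functions on $[-1,1]^n$ that contains $z_1,\dots,z_n$ and is closed under finite convex combinations and under $F\mapsto\varphi\circ F$ for univariate pgfs $\varphi$. By~\eqref{eq:rec}, $\kappa^\beta_\cs$ is a branching function of $\rho^\beta$. It is also a branching function of $\rho$.

\subsection{Overview}

By duality, simulation amounts to showing that a test that is large for the deep kernel is not too small for the shallow one. To show this, we place the deep kernel in a holomorphic family $K_t$ whose members are shallow when $t$ lies in a real interval. If the family is bounded on a fixed domain, then smallness of $K_t[\mu]$ on the interval propagates to the deep kernel with a fixed H\"older exponent. Section~\ref{sec:compare} sets this up.

Section~\ref{sec:collapse} builds the family. In each power $F^k$ that occurs in the skeleton, we group the factors into squares, leaving at most one over. Recursively, the leaves of every monomial are then matched in pairs $z_az_b$. We replace each pair by $t+(1-t)\xi_{ab}$. This changes nothing at $t=-1$, and it gives graph kernels for $t\in[0,1]$. The difficulty is that for complex $t$ near $-1$ the replacement can have modulus above $1$, and the skeleton raises it to unbounded powers. We show that the squares nevertheless stay in a region that is closed under products and averages, so that nothing is lost from layer to layer. A second family uses the bias to pass from graph kernels to subcube kernels.

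Section~\ref{sec:build} turns the resulting mixtures into small skeletons. Section~\ref{sec:lower} shows that subcube kernels dominate all one-layer kernels, and constructs tests that are small for every subcube kernel.

\subsection{Comparing kernels}\label{sec:compare}

In this section and the next, $\cx$ may be any set.

\begin{lemma}\label{lem:dual}
Let $\kappa$ be normalized, and suppose that $\kappa'[\mu]\ge\eta>0$ for every test with $\kappa[\mu]>\epsilon^2$. Then $\kappa'$ simulates $\kappa$ with accuracy $\epsilon$ at cost $\eta^{-1/2}$.
\end{lemma}
\begin{proof}
The set $\{h'+e:\|h'\|_{\kappa'}\le\eta^{-1/2},\ \|e\|_\infty\le\epsilon\}$ is convex, and compact in the topology of pointwise convergence. Suppose that it misses some $h$ with $\|h\|_\kappa\le1$. Strict separation gives a test with $\|\mu\|_1=1$ and
\[
\sqrt{\kappa[\mu]}\ge\inner{\mu,h}>\sqrt{\kappa'[\mu]/\eta}+\epsilon .
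\]
Then $\kappa[\mu]>\epsilon^2$, so the right-hand side exceeds $1$. This contradicts $\kappa[\mu]\le1$.
\end{proof}

Let $U\subsetneq\mathbb C$ be open and convex, and let $I\subset U$ be a compact real interval of positive length. Let $\theta(s)$ be the harmonic measure of $I$ in $U\setminus I$ seen from $s$, with $\theta=1$ on $I$. The function $\theta$ is positive and continuous on $U$, and harmonic off $I$ (see~\cite[Chapter 4]{R}). We need an averaged form of the two-constants theorem.

\begin{lemma}\label{lem:interp}
Suppose that $K_s(\x,\x')$ is holomorphic in $s\in U$, with modulus at most $1$, for all $\x,\x'$. Suppose also that $K_s$ is a kernel for $s\in I\cup\{s_0\}$, where $s_0\in U$. Then there is a mixture $\bar K$ of the kernels $\{K_s\}_{s\in I}$ such that $K_{s_0}[\mu]\le\bar K[\mu]^{\theta(s_0)}$ for every test $\mu$.
\end{lemma}
\begin{proof}
If $s_0\in I$, take $\bar K=K_{s_0}$. Otherwise let $\mathfrak m$ be the harmonic measure of $U\setminus I$ seen from $s_0$, let $\theta=\mathfrak m(I)$, and let $\bar K=\theta^{-1}\int_IK_s\,d\mathfrak m$. The function $f(s)=K_s[\mu]$ is holomorphic on $U$ with $|f|\le1$. Hence $\log|f|$ is subharmonic and non-positive. As $f\ge0$ on $I\cup\{s_0\}$, subharmonicity and Jensen's inequality give
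\[
\log f(s_0)\le\int_I\log f\,d\mathfrak m\le\theta\log\bar K[\mu].\qedhere
\]
\end{proof}

\subsection{Collapsing the skeleton}\label{sec:collapse}

\subsubsection{An invariant region}

Let $\psi(w)=2(1-|w|)-|1-w|$, and let $R=\{w\in\mathbb C:\psi(w)\ge0\}$. This is a classical Stolz region. The function $\psi$ is concave and $3$-Lipschitz.

\begin{fact}\label{fact:R}
The set $R$ is a compact convex subset of the closed unit disc. It contains $[0,1]$ and is closed under multiplication.
\end{fact}
\begin{proof}
Only the last claim needs an argument. For $g,h\in R$,
\[
|1-gh|\le|1-g|+|g||1-h|\le2(1-|g|)+2|g|(1-|h|)=2(1-|gh|).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:square}
There is a universal $r_0\in(0,1)$ such that the following holds on $U_0=\{t\in\mathbb C:\operatorname{dist}(t,[-1,\frac12])<r_0\}$. If $p,q\ge0$, $p+q=1$, $P\in pR$ and $Q\in qR$, then
\[
D(t):=P^2+Q^2+2tPQ\in R\qquad\text{for all }t\in U_0 .
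\]
\end{lemma}
\begin{proof}
Let $\Lambda(w)=\sqrt3(1-|w|^2)-2|\operatorname{Im}w|$. For $|w|<1$ put $\alpha=1-|w|^2$ and $v=|\operatorname{Im}w|$. Since $|1-w^2|^2=\alpha^2+4v^2$,
\[
\psi(w^2)=2\alpha-\sqrt{\alpha^2+4v^2}=\Lambda(w)\,\frac{\sqrt3\alpha+2v}{2\alpha+\sqrt{\alpha^2+4v^2}} .
\]
It follows that $w^2\in R$ if and only if $\Lambda(w)\ge0$, and that in this case
\begin{equation}\label{eq:slack}
\psi(w^2)\ge\tfrac{\sqrt3}4\Lambda(w).
\end{equation}
These statements also hold for $|w|\ge1$, where either condition forces $w=\pm1$. In particular $\Lambda\ge0$ on $R$, by Fact~\ref{fact:R}.

Write $P=pg$ and $Q=qh$ with $g,h\in R$. The identity $|pg-qh|^2=p|g|^2+q|h|^2-pq|g+h|^2$ gives
\[
\Lambda(P-Q)\ge p\Lambda(g)+q\Lambda(h)+\sqrt3\,pq|g+h|^2\ge pq\big[\Lambda(g)+\Lambda(h)+|g+h|^2\big].
\]
The bracket is positive on $R\times R$. Indeed, suppose that $h=-g$. One of $|1-g|$ and $|1+g|$ is at least $1$, so $\pm g\in R$ forces $|g|\le1/2$. Then $\Lambda(g)\ge3\sqrt3/4-1>0$. By compactness and~\eqref{eq:slack}, there is a universal $c_0\in(0,1)$ with $\psi((P-Q)^2)\ge c_0pq$.

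Now $D(t)=\frac{1-t}2(P-Q)^2+\frac{1+t}2(P+Q)^2$, and $(P+Q)^2\in R$. Concavity gives $\psi(D(t))\ge c_0pq/4$ for $t\in[-1,\frac12]$. Since $|D(t)-D(t')|\le2pq|t-t'|$, we may take $r_0=c_0/24$.
\end{proof}

\subsubsection{From any depth to pairs}

In the next two lemmas, $k=(k_1,\dots,k_n)$ is any tuple of normalized kernels on $\cx$.

\begin{lemma}\label{lem:pair}
There is a universal $\theta_0>0$ with the following property. For every branching function $F$ there is a pgf $\Phi$ such that, for every test $\mu$,
\[
F(k)[\mu]\le2\big(\Phi(\xi(k))[\mu]\big)^{\theta_0}.
\]
\end{lemma}
\begin{proof}
Put $e_{ab}=t+(1-t)\xi_{ab}(z)$, so that $e_{ab}=z_az_b$ at $t=-1$. We assign to $F$ a probability vector $(w_0,\dots,w_n)$ and functions $g_a(t,z)$ on $U_0\times[-1,1]^n$, holomorphic in $t$, such that
\begin{enumerate}
\item[(a)] $g_a(t,z)\in w_aR$;
\item[(b)] $\sum_{a=0}^nz_ag_a(-1,z)=F(z)$;
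\item[(c)] for $t\in[0,\frac12]$, $g_a$ equals $w_a$ times a pgf evaluated at $(e_{bc})_{b,c}$, and this pgf does not depend on $t$ or $z$.
\end{enumerate}
We proceed by induction. For $F=z_i$, let $g_a=w_a$ be $1$ if $a=i$ and $0$ otherwise. For a convex combination of branching functions, take the same combination of the $w$'s and of the $g$'s. Property (a) is preserved because $R$ is convex.

Suppose next that $F$ has data $(w,g)$, and consider $\varphi\circ F$ with $\varphi(x)=\sum_jc_jx^j$. Write $y_a=y_a(z)$ and set
\[
P=\sum_ay_ag_a,\qquad Q=\sum_a(1-y_a)g_a,\qquad D=\sum_{a,b}e_{ab}\,g_ag_b .
\]
By (a) and convexity, $P\in pR$ and $Q\in(1-p)R$ for $p=\sum_aw_ay_a$. Moreover,
\[
e_{ab}=y_ay_b+(1-y_a)(1-y_b)+t\big(y_a(1-y_b)+(1-y_a)y_b\big).
\]
Thus $D=P^2+Q^2+2tPQ$, which lies in $R$ by Lemma~\ref{lem:square}. Define
\[
g'_a=g_a\sum_{j\ge0}c_{2j+1}D^j+1_{a=0}\sum_{j\ge0}c_{2j}D^j,\qquad
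w'_a=w_a\sum_{j\ge0}c_{2j+1}+1_{a=0}\sum_{j\ge0}c_{2j}.
\]
The series converge uniformly, so $g'_a$ is holomorphic. Property (a) follows from Fact~\ref{fact:R}. At $t=-1$ we have $D=F^2$, so $\sum_az_ag'_a=\varphi(F)$, which is (b). For $t\in[0,\frac12]$, $D$ is a fixed pgf in the $e_{bc}$, which gives (c). This completes the induction.

Finally, for the data of the given $F$, let $K_t=\sum_ae_{0a}g_a$, evaluated at $z=k(\x,\x')$. On $U_0$ we have $|e_{0a}|\le\max(1,|t|)\le2$, so $|K_t|\le2$. By (b), $K_{-1}=F(k)$. By (c), for $t\in[0,\frac12]$ the function $K_t$ is a pgf in $\xi(k)$, and hence a kernel. Apply Lemma~\ref{lem:interp} to $K_t/2$, with $U=U_0$, $I=[0,\frac12]$ and $s_0=-1$.
\end{proof}

\subsubsection{From pairs to single coordinates}

\begin{lemma}\label{lem:bias}
There is a universal $c_1>0$ with the following property. For every $0<\beta<1$ and every pgf $\Phi$ there is a pgf $\Phi'$ such that, for every test $\mu$,
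\[
\Phi(\xi(k^\beta))[\mu]\le\big(\Phi'(y(k))[\mu]\big)^{c_1\sqrt\beta}.
\]
\end{lemma}
\begin{proof}
Write $y_a=y_a(k)$. For complex $u,v$ let
\begin{align*}
\zeta_{ab}(u,v)&=y_ay_b+u\big(y_a(1-y_b)+(1-y_a)y_b\big)+v(1-y_a)(1-y_b)\\
&=v+(u-v)(y_a+y_b)+(1-2u+v)y_ay_b .
\end{align*}
By the first line, $|\zeta_{ab}|\le1$ when $|u|,|v|\le1$. By the second, $\zeta_{ab}$ is a pgf in $y$ when
\begin{equation}\label{eq:triangle}
0\le v\le u\qquad\text{and}\qquad1-v\le2(1-u).
\end{equation}
Also $\xi_{ab}(k^\beta)=\zeta_{ab}(u_0,v_0)$ for $u_0=\beta$ and $v_0=1-2\beta(1-\beta)$. To check this, note that both sides are affine in each of $k_a,k_b$, and that they agree on $\{\pm1\}^2$.

The involution $J(s)=\frac{1-s}{1+s}$ maps the right half-plane $U$ onto the unit disc. Let
\[
X_0=J(u_0)=\frac{1-\beta}{1+\beta}\le1,\qquad Y_0=J(v_0)=\frac{\beta(1-\beta)}{1-\beta+\beta^2}\le\frac13 .
\]
Put $g=\sqrt{X_0Y_0}$ and $s_0=\sqrt{Y_0/X_0}$. Since $s_0^2=\beta(1+\beta)/(1-\beta+\beta^2)$, we have $\sqrt\beta\le s_0\le2$. For $s\in U$ define
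\[
u(s)=J(g/s),\qquad v(s)=J(gs),\qquad K_s=\Phi\big(\zeta(u(s),v(s))\big).
\]
This family is holomorphic and bounded by $1$, and $K_{s_0}=\Phi(\xi(k^\beta))$.

Let $s\in I=[1,\sqrt2]$. The numbers $X=g/s$ and $Y=gs$ satisfy $X\le Y\le2X$ and $Y\le1$. Hence $0\le v\le u$, and
\[
1-v=\frac{2Y}{1+Y}\le\frac{4X}{1+X}=2(1-u).
\]
So~\eqref{eq:triangle} holds, and $K_s$ is a pgf in $y$.

By Lemma~\ref{lem:interp}, it remains to show that $\theta(s_0)\gtrsim s_0$. The function $\theta$ does not depend on $\beta$. It is positive and harmonic on the disc $|s-\frac12|<\frac12$, so Harnack's inequality gives $\theta(s)\ge s\,\theta(\frac12)$ for $0<s\le\frac12$. On $[\frac12,2]$ it is bounded below by continuity.
\end{proof}

\subsubsection{Continuous inputs}

The next fact is needed only for Theorem~\ref{thm:sphere}.

\begin{fact}\label{fact:poisson}
There is a convex open neighbourhood $U_1\subsetneq\mathbb C$ of $[0,2]$ such that, for all $0\le w\le u\le1$, the entire function
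\[
E_s(u,w)=1-\frac{1-e^{-s(u+sw)}}{s}
\]
has modulus at most $1$ for $s\in U_1$. Moreover $E_0=1-u$, and for $s\in[1,2]$, $E_s$ is the mixture of $1$ and $e^{-s(u+sw)}$ with weights $1-1/s$ and $1/s$.
\end{fact}
\begin{proof}
Let $V(s)=1-E_s$. For $s\in[0,2]$ we have $\frac{1-e^{-2}}2u\le V(s)\le\min(1+s,1/s)\le\frac53$. Thus $|E_s|\le1-u/3$ there. On $|s|\le4$ we have $|V|\lesssim u$, so Cauchy's estimate gives $|V'|\lesssim u$ on $|s|\le3$. Hence $|E_s|\le1$ within a universal distance of $[0,2]$. The other claims are immediate.
\end{proof}

\subsection{Building the shallow skeletons}\label{sec:build}

We return to the cube.

\begin{lemma}\label{lem:build}
Let $0<\eta<1$.
\begin{enumerate}
\item Let $\bar K$ be a mixture of graph kernels. There is a skeleton $\cs'$ with layers and activations as in Theorem~\ref{thm:two}, and with $n^2+O(n/\eta^2)$ nodes, such that $\kappa^0_{\cs'}[\mu]\gtrsim\eta$ for every test with $\bar K[\mu]\ge\eta$.
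\item Let $\bar K$ be a mixture of subcube kernels. There is a skeleton $\cs'$ with layers and activations as in Theorem~\ref{thm:one}, and with $O(n/\eta^2)$ nodes, such that $\kappa^{1/2}_{\cs'}[\mu]\gtrsim\eta/n^2$ for every test with $\bar K[\mu]\ge\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each component of $\bar K$ is a $\{0,1\}$-valued function of $\rho\in\{\pm1\}^n$. By Hoeffding's inequality and a union bound, there are $q\lesssim n/\eta^2$ components whose average $\tilde K$ is uniformly within $\eta/2$ of $\bar K$. Then $\bar K[\mu]\ge\eta$ implies $\tilde K[\mu]\ge\eta/2$.

We give each of these components a node in the last hidden layer, and let the output read these $q$ nodes. For each permitted output activation and bias, the output kernel dominates $1/4$ times the average of their kernels. So it suffices for each node's kernel to dominate a suitable multiple of its component.

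(1) The first layer has a node for each edge $e$ that is used. For $e=\{a,b\}$ with $a,b\ge1$, it is a cosine node reading inputs $a$ and $b$. For $e=\{0,b\}$, it is a $\sigma_1$ node reading input $b$. In both cases its kernel is $1-c_e(1-\xi_e)$, where $c_e$ equals $1-1/\cosh1$ or $1-e^{-2}$. In particular $c_e\ge1/3$.

The node of a non-empty graph $G$ reads the nodes of its $|G|\le n^2$ edges. It has activation $\sigma_\omega$ with $\omega^2=3n^2\log(2n^2)$. With $r_e=\exp(-\omega^2c_e/|G|)\le1/(2n^2)$, its kernel is
\[
\prod_{e\in G}\big(r_e+(1-r_e)\xi_e\big)\succeq\tfrac12\Pi_G .
\]
For the empty graph, use a cosine node reading any first-layer node. Its kernel dominates the constant $1/\cosh1\ge1/2$.

(2) The node of a non-empty set $A$ reads the inputs in $A$. With bias $1/2$, its kernel is
\begin{equation}\label{eq:coupon}
\phi\Big(\avg_{a\in A}y_a\Big)=\sum_{j\ge0}b_j\E\,\Pi_{\{a_1,\dots,a_j\}},
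\end{equation}
where the $a_i$ are independent and uniform in $A$. For $j\ge n\log(2n)$ they cover $A$ with probability at least $1/2$. As $\sum_{j\ge n\log(2n)}b_j\gtrsim n^{-2}$, the kernel dominates $\Omega(n^{-2})\,\Pi_A$. For $A=\emptyset$, any ReLU node will do, since $b_0=1/\pi$.
\end{proof}

\subsection{Lower bounds for one layer}\label{sec:lower}

\subsubsection{Reduction to subcube kernels}

\begin{lemma}\label{lem:hard}
Let $\mu$ be a test supported on points that equal $1$ outside the first $N$ coordinates. Suppose that $\inner{\mu,h}\ge2\epsilon$ and that $\Pi_A[\mu]\le\Delta$ for all $A\subseteq[N]$. Let $\cd=|\mu|/\|\mu\|_1$. For every one-layer kernel $\kappa'$, if $\E_\cd|h-h'|\le\epsilon$ then
\[
\|h'\|_{\kappa'}\gtrsim\epsilon\,N^{-1/4}\Delta^{-1/2}.
\]
\end{lemma}
\begin{proof}
We have $\epsilon\le\inner{\mu,h'}\le\|h'\|_{\kappa'}\sqrt{\kappa'[\mu]}$. On the support of $\mu$, $\rho_a=\rho_0$ for $a>N$. It therefore suffices to show that $K[\mu]\lesssim\sqrt N\Delta$ for $K=(\sum_{a=0}^Nw_a\rho_a)^k$. For $k=0$ we have $K=\Pi_\emptyset$, so assume $k\ge1$.

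Write $K=\E\prod_a\rho_a^{Z_a}$, where $Z$ is multinomial with parameters $k$ and $w$. Choose $j$ with $w_j\ge1/(N+1)$. Let $Z'_a$ be independent Poisson variables with means $kw_a$. Then $Z$ has the law of $Z'$ conditioned on $\sum_aZ'_a=k$. Hence the probability mass function of $(Z_a)_{a\ne j}$ is at most that of $(Z'_a)_{a\ne j}$ times
\[
\frac{\max_i\Pr(Z'_j=i)}{\Pr(\sum_aZ'_a=k)}\lesssim\frac{(kw_j)^{-1/2}}{k^{-1/2}}\lesssim\sqrt N .
\]
Also $\rho_j^{Z_j}\preceq1+\rho_j=2y_j$. Consequently
\[
K\preceq O(\sqrt N)\;y_j\prod_{a\ne j}e^{-kw_a(1-\rho_a)}=O(\sqrt N)\;y_j\prod_{a\ne j}\big(e^{-2kw_a}+(1-e^{-2kw_a})y_a\big).
\]
Since $y_0=1$, the right-hand side is $O(\sqrt N)$ times a mixture of subcube kernels.
\end{proof}

Both constructions below use the following consequence of the Hahn--Banach theorem. Let $f$ be continuous on a compact interval, at uniform distance $\tau>0$ from the polynomials of degree at most $T$. Then there is a signed measure $\nu$ of total variation $1$ that annihilates these polynomials and has $\int f\,d\nu=\tau$. We call $\nu$ a \emph{witness} for $f$.

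\subsubsection{Proof of Theorem \ref{thm:lower}}

Let $\ell=\log(1/\epsilon)$ and $m=\lfloor\ell/(4\gamma)\rfloor$. For small $c$ we have $\gamma=\beta+\ell/n\le2c$, $\ 2m\le n$, and $\ell/5\le\gamma m\le\ell/4$.

\paragraph{The skeleton.}
Split the first $2m$ inputs into pairs, and give each pair a cosine node. The output reads these nodes, and has activation $\sigma_\omega$ with $\omega^2=m/(1-\beta)$. Let $h=\kappa^\beta_\cs(\cdot,\one)$, which has norm $1$. Then $h=\prod_{j=1}^me^{h_j-1}$, where $h_j$ equals
\[
1,\qquad\frac{\cosh\beta}{\cosh1},\qquad\frac{\cosh(1-2\beta)}{\cosh1}\ge1-2\beta
\]
when pair $j$ has zero, one or two negative entries, respectively.

For $p\in[0,1]$, let $\cd_p$ draw the pairs independently. Each pair is uniform on $\{+-,-+\}$ with probability $p$, and uniform on $\{++,--\}$ otherwise. The remaining inputs are $1$. Then
\[
f(p):=\E_{\cd_p}h=\big((1-p)a+pb\big)^m,\qquad\text{with }1-\beta\le a\le1\text{ and }0\le b\le\tfrac34 .
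\]

\paragraph{The function $f$ is far from low degree.}
Let $p_0=20\gamma\le1/4$ and $T=\lfloor\ell/(12\sqrt{p_0})\rfloor$. We have $f(0)\ge e^{-2\beta m}\ge\sqrt\epsilon$, while $0\le f\le e^{-p_0m/4}\le\epsilon$ on $[p_0,1]$. Suppose that a polynomial $Q$ of degree at most $T$ is within $2\epsilon$ of $f$ on $[0,1]$. Then $|Q|\le3\epsilon$ on $[p_0,1]$. The extremal property of Chebyshev polynomials gives
\[
\sqrt\epsilon-2\epsilon\le|Q(0)|\le3\epsilon\Big(\frac{1+\sqrt{p_0}}{1-\sqrt{p_0}}\Big)^T\le3\epsilon\,e^{3T\sqrt{p_0}}\le3\epsilon^{3/4}.
\]
This is false for small $c$. So $f$ has a witness $\nu$ on $[0,1]$ with $\int f\,d\nu\ge2\epsilon$.

\paragraph{The test.}
Let $\mu=\int\cd_p\,d\nu(p)$. This is a test with $\inner{\mu,h}\ge2\epsilon$. For $S\subseteq[2m]$ let $\chi_S(\x)=\prod_{a\in S}x_a$. If $S$ splits a pair, then $\inner{\mu,\chi_S}=0$. If $S$ is a union of $i$ pairs, then $\inner{\mu,\chi_S}=\int(1-2p)^i\,d\nu$, which vanishes for $i\le T$. Now let $A\subseteq[2m]$ contain exactly $i$ whole pairs. The quantity
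\[
\Pi_A[\mu]=2^{-|A|}\sum_{S\subseteq A}\inner{\mu,\chi_S}^2
\]
vanishes if $i\le T$, and is at most $2^{i-|A|}\le2^{-i}$ in general. Thus $\Pi_A[\mu]\le2^{-T}$.

Let $Z=\ell/\sqrt\gamma$. Then $T\ge Z/54-1$, $\ \ell\le\sqrt{2c}\,Z$, $\ 2m\le Z^2$ and $Z\ge1/c$. For small $c$, Lemma~\ref{lem:hard} gives
\[
\log\|h'\|_{\kappa'}\ge\tfrac{\log2}2\,T-\ell-\tfrac14\log(2m)-O(1)\ge cZ ,
\]
as required.\qed

\subsubsection{Proof of Theorem \ref{thm:relu}}

\paragraph{The skeleton.}
Let $m$ be the largest even integer with $m^3\le n$. Split the first $m^3$ inputs into $m$ blocks of size $m^2$. Give each block a ReLU node, and let a ReLU output read these nodes. Writing a bar for the average over a block, we have $\kappa^0_\cs\succeq b_mK$ for $K=(\avg_j\phi(\bar\rho_j))^m$. Let
\[
h(\x)=K(\x,\one)=\Big(\avg_j\phi(\bar x_j)\Big)^m\in[0,1].
\]
Then $\|h\|_{\cs,0}\le b_m^{-1/2}\lesssim m^{5/4}$, which is at most $\sqrt n$ for large $n$.

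\paragraph{The singularity at $-1$.}
Let $f(p)=\exp(\phi(2p-1)-1)$ on $[0,\frac14]$, and let $T=\lceil\log^2m\rceil$. Let $\tau$ be the distance from $f$ to the polynomials of degree at most $T$, attained at $Q$. As $f''(p)\gtrsim p^{-1/2}$, we have $f(0)-2f(s)+f(2s)\gtrsim s^{3/2}$ for $0<s\le\frac18$. As $|Q|\le2$, Markov's inequality gives $|Q''|\le128\,T^4$. Hence
\[
s^{3/2}\lesssim4\tau+128\,T^4s^2 .
\]
Taking $s$ to be a small constant times $T^{-8}$ yields $\tau\gtrsim T^{-12}$. Let $\nu$ be a witness for $f$, and let $t=\lfloor\log m/(50\log\log m)\rfloor$. For large $m$ we have $\tau^t\ge m^{-1/2}$.

\paragraph{The test.}
Let $\pi_p$ be the distribution on a block in which each bit is independently $+1$ with probability $p$. Let $\mu_0=\int\pi_p\,d\nu(p)$. For $J\subseteq[m]$, let $\mu_J$ be the product of copies of $\mu_0$ on the blocks in $J$, with all other inputs fixed to $1$. Let $\mu$ be the average of $\mu_J$ over all $J$ of size $t$.

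Suppose that each block $j\in J$ is drawn from $\pi_{p_j}$. Then $h=(1-u/m)^m$, where $u=\sum_{j\in J}(1-\phi(\bar x_j))\in[0,m]$. We have $|(1-u/m)^m-e^{-u}|\le1/m$ and $\E|\bar x_j-(2p_j-1)|\le1/m$. So $\E h$ is within $(t+1)/m$ of $\prod_{j\in J}f(p_j)$. Integrating against $\nu^{\otimes t}$ gives
\[
\inner{\mu,h}\ge\tau^t-\frac{t+1}m\ge\frac2n .
\]

Next, $\Pi_A[\mu]$ is the average over $J,J'$ of $\sum_{\x,\x'}\mu_J(\x)\mu_{J'}(\x')\Pi_A(\x,\x')$. This sum is a product over blocks of factors of modulus at most $1$. If $J\ne J'$, pick $j\in J\setminus J'$, and let $i$ be the number of elements of $A$ in block $j$. The factor of this block is $\int p^i\,d\nu$. It vanishes if $i\le T$, and otherwise has modulus at most $4^{-T}$. Therefore
\[
\Pi_A[\mu]\le\binom mt^{-1}+4^{-T}\le n^{-\Omega(\log n/\log\log n)}.
\]
Lemma~\ref{lem:hard} with $\epsilon=1/n$ completes the proof.\qed

\subsection{Derivation of the remaining results}

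Write $\kappa=\kappa^\beta_\cs$ and $\eta_0=(\epsilon^2/2)^{1/\theta_0}$. Call a test \emph{large} if $\kappa[\mu]>\epsilon^2$.

\paragraph{Theorem~\ref{thm:two}.}
Lemma~\ref{lem:pair} with $k=\rho$ gives a random forest $G$ such that
\begin{equation}\label{eq:forest}
\E_G\Pi_G[\mu]\ge\eta_0\qquad\text{for every large test }\mu.
\end{equation}
Apply Lemma~\ref{lem:build}(1) and then Lemma~\ref{lem:dual}.

\paragraph{Theorem~\ref{thm:one}.}
By Lemmas~\ref{lem:build}(2) and~\ref{lem:dual}, it suffices to find a mixture $\bar K$ of subcube kernels with $\bar K[\mu]\ge\epsilon^{O(1/\sqrt\gamma)}$ for every large test. If $\beta=1$ then $\kappa=\Pi_\emptyset$ is such a mixture. Otherwise let $\beta_0=\min\{\frac12,\frac{\log(1/\epsilon)}n\}$, so that $\max(\beta,\beta_0)\ge\gamma/2$.

If $\beta\ge\beta_0$, apply Lemma~\ref{lem:pair} with $k=\rho^\beta$ and then Lemma~\ref{lem:bias} with $k=\rho$. This gives $\bar K[\mu]\ge\eta_0^{1/(c_1\sqrt\beta)}$ for large tests.

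If $\beta<\beta_0$, write the mixture in~\eqref{eq:forest} as $\Phi(\xi(\rho))$, where $\Phi$ is a pgf of degree at most $n$. Expanding the product $\rho_a^{\beta_0}\rho_b^{\beta_0}$ shows that $\xi_{ab}(\rho^{\beta_0})\succeq(1-\beta_0)^2\xi_{ab}(\rho)$. Hence
\[
\Phi(\xi(\rho^{\beta_0}))\succeq(1-\beta_0)^{2n}\,\Phi(\xi(\rho))\succeq\epsilon^4\,\Phi(\xi(\rho)).
\]
Lemma~\ref{lem:bias} with bias $\beta_0$ now gives $\bar K[\mu]\ge(\epsilon^4\eta_0)^{1/(c_1\sqrt{\beta_0})}$ for large tests.

\paragraph{Corollary~\ref{cor:sgd}.}
Use Theorem~\ref{thm:two} with output $\sigma_1$, or Theorem~\ref{thm:one} with a ReLU output, at accuracy $\epsilon/(2M)$. Let $B$ be the cost. Each $h$ of norm at most $M$ is then uniformly within $\epsilon/2$ of some $h'$ of norm at most $BM$, so $\cl_\cd(h')\le\cl_\cd(h)+\epsilon/2$. Apply the SGD guarantee to $\cs'$ with norm $BM$ and error $\epsilon/2$.

\paragraph{Corollary~\ref{cor:bias}.}
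A bias-free ReLU node that reads only input $a$ has kernel $\phi(\rho_a)=y_a$. Inserting a layer of such nodes therefore realizes~\eqref{eq:coupon} with bias $0$, which gives the first claim. For the second, let $B=\max(1,\|h'\|_{\cs,\beta})$. Apply Theorem~\ref{thm:one} with identity output and accuracy $1/(2nB)$. It gives $h''$ with $\E_\cd|h-h''|\le1/n$ and with norm $(2nB)^{O(1/\sqrt\beta)}$ for a one-layer kernel. Theorem~\ref{thm:relu} then bounds $B$ from below.

\paragraph{Corollary~\ref{cor:degree}.}
For $0<\eta\le1/3$, the conjunction of $n$ bits is uniformly within $\eta$ of a polynomial of degree $O(\sqrt{n\log(1/\eta)})$~\cite{BCWZ}. For a forest $G$, the kernel $\Pi_G$ is a conjunction of at most $n$ bits, each of degree at most $2$ in $\rho$. So it is within $\eta_0/2$ of a polynomial in $\rho$ of degree at most $T=O(\sqrt{n\log(1/\epsilon)})$. Let $\mu$ be a test that annihilates the polynomials of degree at most $T$. Then $\Pi_G[\mu]\le\eta_0/2$ for every forest. By~\eqref{eq:forest}, $\mu$ is not large, and so $\inner{\mu,h}\le\epsilon$. The claim follows by linear programming duality.

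\paragraph{Theorem~\ref{thm:sphere}.}
(1) Lemma~\ref{lem:pair} gives a pgf $\Phi$ with $\Phi(\xi)[\mu]\ge\eta_0$ for large tests. Put $u_{ab}=1-\xi_{ab}$. Put $w_{ab}=(2-\rho_a^2-\rho_b^2)/4$ if $a,b\ge1$, and $w_{ab}=0$ otherwise. Then $0\le w_{ab}\le u_{ab}\le1$. For $a,b\ge1$,
\[
u_{ab}+sw_{ab}=\Big[1-\Big(\frac{\rho_a+\rho_b}2\Big)^2\Big]+\frac{s-1}4\big[(1-\rho_a^2)+(1-\rho_b^2)\big],
\]
while $u_{0b}=(1-\rho_b)/2$. By Fact~\ref{fact:poisson}, the family $K_s=\Phi\big((E_s(u_{ab},w_{ab}))_{a,b}\big)$ is holomorphic and bounded by $1$ on $U_1$. It equals $\Phi(\xi)$ at $s=0$, and is a mixture of the required form for $s\in[1,2]$. Apply Lemmas~\ref{lem:interp} and~\ref{lem:dual}.

(2) The case $\beta=1$ is trivial. Otherwise, Lemmas~\ref{lem:pair} and~\ref{lem:bias} give a pgf $\Phi'$ with $\Phi'(y)[\mu]\ge\epsilon^{O(1/\sqrt\beta)}$ for large tests. Argue as in (1) with the family $\Phi'\big((E_s(1-y_a,0))_a\big)$.

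(3) This step adapts the argument for erasure noise in~\cite{MS,DOS,PSW}. Let $\Psi$ be the given pgf, and set $K_s=\Psi\big((y_a+s(1-y_a))_a\big)$. Then $|K_s|\le1$ for $|s|\le1$, and $K_{2\beta-1}=\Psi(\rho^\beta)$. For $s\in[0,1]$, $K_s$ is a pgf in $y$, so for $\beta\ge1/2$ the given kernel already has this form. For $\beta<1/2$, apply Lemma~\ref{lem:interp} on the unit disc with $I=[0,\frac12]$. Harnack's inequality on $|s+\frac12|<\frac12$, together with continuity on $[-\frac12,0]$, gives $\theta(2\beta-1)\gtrsim\beta$. In both cases we finish as in (2).

\end{document}
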